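# On the Length of the Greedy Triangulation of a Convex Polygon: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levcopoulos and Lingas proved that the greedy triangulation of a convex polygon is at most a constant times as long as a minimum weight triangulation, where only diagonals are counted. We give a short, self-contained proof with the explicit constant 160. We show that, for every $r>0$, the number of greedy diagonals longer than $8r$ is at most 20 times the number of diagonals longer than $r$ in any triangulation of the same convex polygon. The theorem follows by integrating over $r$. The proof uses no angle estimates and no property of minimum weight triangulations.

**Key Words.** Greedy triangulation, Minimum weight triangulation, Convex polygon, Approximation factor.

## 1. Introduction and Preliminaries

Let $P$ be a convex polygon, regarded as a closed region, with no three vertices collinear. A *diagonal* of $P$ is a segment joining two nonadjacent vertices. Two segments *cross* if they meet in a single point interior to both. A *triangulation* $T$ of $P$ is a maximal set of pairwise noncrossing diagonals, called the *edges* of $T$. A triangulation of a convex $k$-gon has $k-3$ edges. We write $|e|$ for the length of a segment $e$ and $|T|$ for the total length of the edges of $T$, so the sides of $P$ are not counted. A *minimum weight triangulation* (MWT) minimizes $|T|$, and its length is denoted by $\mathrm{M}(P)$.

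The *greedy triangulation* $\mathrm{GT}(P)$ is built by repeatedly adding a shortest new diagonal that crosses none of those already chosen. Ties may be broken arbitrarily.

For general planar point sets, the worst-case approximation factor of the greedy triangulation is $\Theta(\sqrt n)$, where $n$ is the number of points [4]. The Delaunay triangulation can miss the optimum by a factor $\Omega(n)$ even for points in convex position [3]. For the greedy triangulation in the convex case, Lingas [6] obtained a factor $O(n^{\varepsilon})$ with $\varepsilon<1$. Levcopoulos and Lingas [5, Theorem 2.1] then proved that

$$|\mathrm{GT}(P)|=O(\mathrm{M}(P))$$

for all convex polygons $P$, without specifying the constant.

Their proof has five lemmas followed by a charging scheme. It needs trigonometric case analyses of the greedy edges at a vertex and of the greedy edges crossing a diagonal, an exchange argument for the edges of an MWT, and a packing argument. We know of no simpler proof in the literature.

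We prove a counting inequality from which the theorem follows at once. Let $N_T(r)$ be the number of edges of $T$ longer than $r$. For every convex polygon $P$, every triangulation $T$ of $P$, and every $r>0$, we show that

$$N_{\mathrm{GT}(P)}(8r)\le 20\,N_T(r).$$

Integration gives $|\mathrm{GT}(P)|\le 160\,\mathrm{M}(P)$. We have not tried to optimize the constants. Since $T$ is arbitrary, the exchange argument is not needed. The other geometric arguments are replaced by one short lemma resting on the triangle inequality and by a count of noncrossing segments.

Several ingredients have precedents. The fact that a short diagonal can cross a greedy edge only near an endpoint is Lemma 2.2 of [5], and the charging scheme of [5] also locates a greedy edge by its midpoint. Raghvendra and Wessels [7] compare two triangulations scale by scale, counting edges through the sizes of the faces not yet triangulated. Azizeddin, Mahmoudkhan, and Mohammadkhani [1] refine that method. Our Lemma 2.1 is a relative, for convex faces, of the one- and two-chains of [7] and the corner cuts of [1]. The algorithms of [1] and [7] insert additional, nongreedy edges at each scale, so their guarantees concern other triangulations. We do not assume any result of these papers.

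Section 2 contains the whole proof. Section 3 draws two further consequences from the counting inequality.

## 2. The Greedy Triangulation of a Convex Polygon Has Few Long Edges

Throughout, $P$ is a convex polygon and $G=\mathrm{GT}(P)$. We use the greedy rule only through the following standard fact (see, for example, [2, Observation 4]).

**Fact 2.1.** *Every diagonal $d$ of $P$ that is not in $G$ is crossed by an edge of $G$ of length at most $|d|$.*

Indeed, $d$ was still available when the first edge crossing it was chosen.

We study a triangulation at a given scale by keeping only its short edges.

**Definition 2.1.** Let $T$ be a triangulation of $P$ and let $r>0$. The edges of $T$ of length at most $r$ cut $P$ into closed convex polygons, called the *$r$-cells* of $T$.

Cells have three immediate properties.

(i) The edges of $T$ longer than $r$ triangulate the $r$-cells. Hence $N_T(r)=\sum_F (k_F-3)$, where $F$ ranges over the $r$-cells of $T$ and $k_F$ is the number of vertices of $F$.

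(ii) A side of an $r$-cell has length at most $r$ unless it is a side of $P$. In particular, it has length at most $r$ if some diagonal of $P$ crosses it.

(iii) Every diagonal of an $r$-cell of $G$ is longer than $r$. This follows from Fact 2.1, since such a diagonal neither equals nor crosses an edge of $G$ of length at most $r$.

The first lemma says that a short diagonal can only cut a small corner off a greedy cell.

**Lemma 2.1.** *Let $Q$ be a $2r$-cell of $G$, and let $d$ be a diagonal of $P$ with $|d|\le r$ that meets the interior of $Q$. One of the two closed pieces into which $d$ cuts $Q$ contains at most two vertices of $Q$ and lies within distance $3r$ of every point of $d$.*

**Proof.** Let $d\cap Q=zz'$. If $z$ is a vertex of $Q$, let $s$ be the degenerate segment $\{z\}$. Otherwise let $s$ be the side of $Q$ that $d$ crosses at $z$. Define $s'$ from $z'$ in the same way. Then $s\ne s'$, and $|s|,|s'|\le 2r$ by (ii).

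We claim that some endpoint $p$ of $s$ and some endpoint $q$ of $s'$ are equal or adjacent in $Q$. If $s$ and $s'$ meet, they share a vertex. Suppose that they are disjoint. Their distance is at most $|zz'|\le r$, and the distance between two disjoint segments in the plane is attained at an endpoint of one of them. By symmetry, we may assume that an endpoint $p$ of $s$ is within $r$ of a point of $s'$. That point is within $r$ of an endpoint $q$ of $s'$. Thus $|pq|\le 2r$, and $pq$ is a side of $Q$ by (iii). This proves the claim.

The path $z,p,q,z'$, with repeated points omitted, is therefore one of the two boundary arcs of $Q$ between $z$ and $z'$. The piece bounded by this arc and $zz'$ is the convex hull of $z,p,q,z'$, and it contains no vertices of $Q$ other than $p$ and $q$. Each of these four points is within $2r$ of $z$ or $z'$, and hence within $3r$ of every point of $d$. The same then holds for their convex hull. □

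We denote this piece by $K(Q,d)$, choosing either piece if both qualify. It contains $d\cap Q$.

For the next two lemmas, fix an arbitrary triangulation $T$ of $P$, a number $r>0$, and an $r$-cell $F$ of $T$ with $k$ vertices. Let $L(F)$ be the set of edges of $G$ that are longer than $8r$ and have their midpoints in $F$. We classify these edges by where they enter and leave $F$.

**Definition 2.2.** Let $x$ be a vertex of $F$ and let $x^+$ be the next vertex of $F$ clockwise. If $xx^+$ is a side of $P$, the *gate* of $x$ is $\{x\}$. Otherwise it is the segment $xx^+$ with $x^+$ removed.

The $k$ gates are disjoint convex sets, and they occur around $F$ in the same order as their vertices. By (ii), each has diameter at most $r$. A diagonal of $P$ that meets the interior of $F$ meets its boundary in exactly two points. Each of them is either an endpoint of the diagonal, and then a vertex of $F$, or a crossing with a side of $F$ that is not a side of $P$. So both points lie in gates, and we say that the diagonal *joins* these gates.

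**Lemma 2.2.**

(a) *Every edge in $L(F)$ meets the interior of $F$ and joins two gates $g,g'$ such that every point of $g$ is more than $2r$ away from every point of $g'$.*

(b) *At most four edges in $L(F)$ join the same two gates.*

**Proof.** (a) Let $e=uv$ be in $L(F)$, let $m$ be its midpoint, and let $Q$ be the $2r$-cell of $G$ that has $e$ as a diagonal. We first observe:

(∗) If $e$ crosses a side $d$ of $F$ at a point $w$ of the half $um$, then $u\in K(Q,d)$.

Indeed, $|d|\le r$ by (ii), and $w$ is interior to $Q$, so Lemma 2.1 applies. The vertices $u$ and $v$ lie on opposite sides of $d$, so one of them is in $K(Q,d)$. It is not $v$, because $|vw|\ge |e|/2>4r$.

In the situation of (∗) we have $|uw|\le 3r$, so $w\neq m$. Thus $e$ crosses no side of $F$ at $m$. By (ii), $e$ is not itself a side of $F$, so $m$ is interior to $F$.

Let $g$ and $g'$ be the gates in which the halves $um$ and $vm$ meet the boundary of $F$. Either $u\in g$, or (∗) applies to the side of $F$ containing $g$. In both cases $u$ is within $3r$ of every point of $g$. Likewise, $v$ is within $3r$ of every point of $g'$. Since $|uv|>8r$, part (a) follows.

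(b) Let $u_1v_1,u_2v_2,\ldots$ be the edges in $L(F)$ that join $g$ and $g'$, labeled so that the half containing $u_i$ meets $g$. Suppose that two of them lie in different $2r$-cells of $G$. Then some edge $f$ of $G$ with $|f|\le 2r$ divides $P$ into two closed parts, one containing each of the two edges. The gates $g$ and $g'$ are convex subsets of $P$ that meet both parts, so both meet $f$. This contradicts (a). Hence all the $u_iv_i$ are diagonals of a single $2r$-cell $Q$.

If every $u_i$ lies in $g$, then they all equal the vertex of $g$. Otherwise $g$ lies on a side $d$ of $F$ crossed by one of the edges, and every $u_i$ belongs to $K(Q,d)$. This follows from (∗) when $u_i\notin g$, and from $d\cap Q\subseteq K(Q,d)$ when $u_i\in g$. By Lemma 2.1, the $u_i$ take at most two values. So do the $v_i$, and there are at most four edges. □

We can now bound the size of $L(F)$ in terms of $k-3$, the number of edges of $T$ inside $F$.

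**Lemma 2.3.** *The set $L(F)$ contains at most $20(k-3)$ edges.*

**Proof.** *Case 1: $k\ge 4$.* Draw the segment $xy$ whenever an edge in $L(F)$ joins the gates of the vertices $x$ and $y$. By Lemma 2.2(a), $x\ne y$. If two of these segments crossed, their four gates would alternate around $F$, and the corresponding edges of $G$ would cross. So we draw at most $k$ sides and $k-3$ diagonals of $F$. By Lemma 2.2(b), $L(F)$ has at most $4(2k-3)\le 20(k-3)$ edges.

*Case 2: $k=3$.* Suppose that $e\in L(F)$. Since $e$ meets the interior of the triangle $F$, its endpoints are not both vertices of $F$. Hence $e$ crosses a side $d$ of $F$, so $d\notin G$, and $|d|\le r$ by (ii). By Fact 2.1, some edge $f$ of $G$ with $|f|\le r$ crosses $d$.

Let $t$ be the vertex of $F$ opposite $d$. The edge $f$ either ends at $t$ or crosses a second side of $F$, which then has length at most $r$ by (ii). Either way, $t$ is within $r$ of a point of $d$. So $F$ has diameter at most $2r$, contradicting Lemma 2.2(a). Thus $L(F)$ is empty. □

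It remains to sum over the cells and integrate over the scales.

**Theorem 2.1.** *For every convex polygon $P$, every triangulation $T$ of $P$, and every $r>0$,*

$$N_{\mathrm{GT}(P)}(8r)\le 20\,N_T(r).$$

*Consequently, $|\mathrm{GT}(P)|\le 160\,\mathrm{M}(P)$.*

**Proof.** Every edge of $G$ longer than $8r$ belongs to $L(F)$ for some $r$-cell $F$ of $T$. Lemma 2.3 and (i) give

$$N_G(8r)\le \sum_F 20(k_F-3)=20\,N_T(r).$$

An edge of length $\ell$ is counted by $N_T(r)$ exactly when $r<\ell$. Therefore $|T|=\int_0^\infty N_T(r)\,dr$, and similarly for $G$. Hence

$$|G|=8\int_0^\infty N_G(8r)\,dr\le 160\int_0^\infty N_T(r)\,dr=160\,|T|.$$

Taking $T$ to be an MWT completes the proof. □

Adding the perimeter to both $|G|$ and $|T|$ preserves the last inequality. The factor 160 therefore also holds for point sets in convex position, where the hull edges are counted.

## 3. The Greedy Triangulation of a Convex Polygon Approximates Other Optima

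As in [1] and [7], a comparison that holds at every scale controls more than the total length.

**Corollary 3.1.** *Let $P$ be a convex polygon with at least four vertices, let $T$ be any triangulation of $P$, and let $\alpha>0$. Then*

$$\sum_{e\in \mathrm{GT}(P)}|e|^\alpha\le 20\cdot 8^\alpha\sum_{d\in T}|d|^\alpha
\qquad\text{and}\qquad
\max_{e\in \mathrm{GT}(P)}|e|\le 8\max_{d\in T}|d|.$$

**Proof.** For the first bound, multiply the counting inequality of Theorem 2.1 by $\alpha r^{\alpha-1}$ and integrate over $r>0$. For the second, take $r$ to be the length of a longest edge of $T$. Then $N_T(r)=0$, so no greedy edge is longer than $8r$. □
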